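\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\tbz}{\tilde{\mathbf{z}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathfrak{M}}
\DeclareMathOperator{\TTE}{TTE}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\pool}{\widehat{\TTE}_{\mathrm{pool}}}

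\title{Low-order outcomes and black-box designs: how many simulated assignments does the pseudoinverse estimator need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The pseudoinverse estimator of the total treatment effect under $\beta$-order network interference is built from moments of the experimental design. For complex designs these moments have to be simulated. We determine how many simulated assignments are needed to keep the accuracy that is guaranteed when the design is known. Let $d$ bound the neighborhood sizes, let $m$ be the effective sample size of the experiment, and put $V=d^{\beta-1}$ for $\beta\ge2$ and $V=\log_2 d$ for $\beta=1$. First, we give an estimator that pools the realized assignment with the simulated ones and needs $O(mV)$ draws on every graph and design, however ill-conditioned. Second, we show that in the worst case every estimator needs $\Omega(mV)$ draws once $d$ exceeds a constant times the logarithm of the population size. The cost of simulation is thus linear in $m$, whereas for the Horvitz--Thompson estimator it is logarithmic. The usual plug-in pseudoinverse can need exponentially many draws in $d$. Third, we identify designs that avoid this cost. Under bounded leverage, a number of draws logarithmic in $m$ suffices. For randomized cluster designs, pooling the clusterings gives an exactly unbiased estimator from any number of draws.
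\end{abstract}

\section{Introduction}

Under network interference, the outcome of a unit responds to the treatments of its neighbors. One way to keep estimation tractable is to assume that this response is a polynomial of degree at most $\beta$ \citep{cortez}. \citet{eichhorn} showed how to combine that assumption with an arbitrary experimental design. Their \emph{pseudoinverse estimator} weights each outcome using the pseudoinverse of a \emph{design matrix}, whose entries are joint treatment probabilities within the unit's neighborhood.

Many designs are specified only by an algorithm that samples from them, and their design matrices have no known closed form. \citet[Section~7.4]{eichhorn} propose to run the sampler $R$ times and pseudoinvert the empirical matrix. They support this with the law of large numbers and a numerical study. Their bias and variance guarantees, however, concern the exact matrix.

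This leaves a basic question. How large must $R$ be for those guarantees to survive? For the Horvitz--Thompson estimator the answer is reassuring, since simulation bias decays geometrically in $R$. One might expect the same here as soon as $R$ exceeds the dimension of the design matrix. We show that this is false, and we determine the required number of draws up to a constant factor.

\subsection{Summary Of Results}

Suppose that $n$ units have outcomes bounded by $B$ and neighborhoods of size at most $d$. Suppose also that the treatments in any one neighborhood are dependent on those in at most $\Delta$ neighborhoods, and call $m=n/\Delta$ the effective sample size. With a known design, the pseudoinverse estimator has mean squared error at most $B^2\gamma^2/m$, where $\gamma^2$ bounds the second moments of its weights. Let $\risk(R)$ be the minimax mean squared error when the design is known only through $R$ draws. Define
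\begin{equation}\label{eq:V}
V=\begin{cases}\log_2 d,&\beta=1,\\ d^{\beta-1},&\beta\ge2.\end{cases}
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and may change from line to line.

\paragraph{The cost of simulation.} Our main result is the following.

\begin{theorem}[Re-statement of Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:threshold}]
Suppose that $d\ge C\log n$, $\gamma\ge C$, and $d\mid\Delta\mid n$. For $R\ge V\log(2m)$,
\[
c\min\Big\{1,\ \frac{\gamma^2}{m}+\frac{\gamma^2V}{R\log(2+mV/R)}\Big\}
\ \le\ \frac{\risk(R)}{B^2}\ \le\ \frac{\gamma^2}{m}+\frac{C\gamma^2V}{R}.
\]
If also $m\ge C\gamma^2$, then the least $R$ with $\risk(R)\le2B^2\gamma^2/m$ lies between $c\,mV$ and $C\,mV$.
\end{theorem}

The upper bound needs none of the side conditions. It is attained by solving one convex program per unit. The lower bound covers all estimators, including nonlinear ones. It shows that simulation error can have the same sign throughout the population, so that it does not average out over units.

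The number of draws is determined up to constants. With fewer draws than that, our two bounds on the risk differ by the factor $\log(2+mV/R)$, and we do not close this gap.

\paragraph{The plug-in estimator.} Pseudoinverting the empirical design matrix can be far worse than optimal. Its mean squared error can be of order $B^22^d/(mR)$ or more, even when $\beta=1$, the outcomes are constant and $\gamma^2\le8$ (Proposition~\ref{prop:plugin}).

\paragraph{Structured designs.} The designs in our lower bound are built for the purpose, and structure can remove the linear cost. If all leverage scores are at most $\kappa$, our estimator needs only $O(\kappa\log(\kappa mV))$ draws, without knowing $\kappa$ (Corollary~\ref{cor:leverage}). For randomized graph cluster randomization, a variant that uses the sampled clusterings is exactly unbiased for every $R$ (Proposition~\ref{prop:rgcr}).

\subsection{Related Work}

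\paragraph{Estimation with a known design.} The pseudoinverse estimator extends the estimator of \citet{cortez}. It is closely related to the estimator of \citet{swaminathan} and to the Riesz estimator of \citet{harshaw}. \citet{kandiros} and \citet{karwa} have recently developed minimax theories for network experiments. There the design is chosen by the experimenter and its law is available to the estimator. We take the design as given and limit access to it.

\paragraph{Simulated design moments.} The closest earlier results are those of \citet{fattorini} and \citet{aronow}, who analyze the Horvitz--Thompson estimator with simulated probabilities (see Section~\ref{sec:ht}). \citet{ugander} show that exact exposure probabilities are NP-hard to compute for one of their randomized cluster designs, and they bound the error of simulating them. In linear bandits, \citet{neu} approximate an inverse moment matrix by simulation, with guarantees that depend on its smallest eigenvalue. That eigenvalue can be exponentially small here even when $\gamma$ is constant. We know of no earlier lower bound on the number of draws in a low-order model.

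\paragraph{Balancing weights.} Our convex program is of the kind studied by \citet{zubizarreta}, \citet{athey} and \citet{hirshberg}. From that literature we also take the device of comparing the solution with the oracle weights. In their setting, weights are applied to many observed outcomes. In ours only one assignment in the pool has an outcome, and we pass to it by exchangeability, as in conformal prediction \citep{vovk}. Proposition~\ref{prop:rgcr} is a matrix analogue of the stochastic multiple importance sampling of \citet{west}.

\paragraph{Polynomial methods.} We use the Boolean Bohnenblust--Hille inequality \citep{blei,defant}, which \citet{eskenazis} introduced to learning theory. The lower bound adapts three older ideas: multilinear forms built from orthogonal matrices or random signs \citep{bohnenblust,kahane}, ill-conditioned binary matrices \citep{alon}, and priors with matching moments \citep{lepski,wu}. \citet{zeng} use the last of these for causal inference with discrete covariates. The main new step is an exact identity that makes the total treatment effect depend on about $V$ rare assignments whose outcomes can be set independently (Lemmas~\ref{lem:forms} and~\ref{lem:embed}).

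\section{Set-up and Notation}

\subsection{Low-order Outcome Models}

Each unit $i\in[n]$ has a known neighborhood $\cN_i\ni i$ with $|\cN_i|\le d$, where $d\ge2$. For an assignment $\bz\in\{0,1\}^n$, let $\tbz_i$ be the vector with entries $\prod_{j\in S}z_j$, indexed by the sets $S\subseteq\cN_i$ with $|S|\le\beta$. Its length is at most $D=(d+1)^\beta$. The potential outcomes are deterministic and satisfy two assumptions.

\begin{assumption}[$\beta$-order neighborhood interference]\label{ass:order}
For each $i$ there is a vector $\bc_i$ with $Y_i(\bz)=\langle\bc_i,\tbz_i\rangle$ for all $\bz$.
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{ass:bounded}
Every $Y_i$ takes values in $[-B,B]$.
\end{assumption}

Let $\theta_i$ have entry $0$ at $S=\varnothing$ and entry $1$ elsewhere. The estimand is
\[
\TTE=\frac1n\sum_{i=1}^n\big(Y_i(\one)-Y_i(\zero)\big)=\frac1n\sum_{i=1}^n\langle\bc_i,\theta_i\rangle .
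\]

\subsection{Experimental Designs}

A design is a law for $\bz$, and its design matrices are $\Sigma_i=\E[\tbz_i\tbz_i^\intercal]$. For a positive semidefinite matrix $A$, put
\[
\Gamma_i(A)=\sup_{\bc}\big\{2\langle\bc,\theta_i\rangle-\bc^\intercal A\bc\big\}.
\]
This equals $\theta_i^\intercal A^\dagger\theta_i$ if $\theta_i$ is in the column space of $A$, and is infinite otherwise. It is convex and nonincreasing in $A$. Let $\gamma_i^2=\Gamma_i(\Sigma_i)$. When this is finite, the pseudoinverse weight is $w_i^*(\bz)=\langle\Sigma_i^\dagger\theta_i,\tbz_i\rangle$, and
\begin{equation}\label{eq:variational}
\gamma_i^2=\min\big\{\E[w(\bz)^2]\ :\ \E[w(\bz)\tbz_i]=\theta_i\big\},
\end{equation}
with minimizer $w_i^*$. Indeed, the existence of a feasible $w$ puts $\theta_i$ in the column space of $\Sigma_i$. Then $w_i^*$ is feasible and $\E[ww_i^*]=\gamma_i^2=\E[(w_i^*)^2]$, so Cauchy--Schwarz applies.

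Call a design \emph{$(\gamma,\Delta)$-regular} if, for every $i$, we have $\gamma_i\le\gamma$ and at most $\Delta$ units $j$ satisfy $\bz_{\cN_i}\not\perp\bz_{\cN_j}$. We take $\Delta\le n$ and write $m=n/\Delta$. For such a design, Corollary~1 and Theorem~3 of \citet{eichhorn} imply that $\frac1n\sum_iw_i^*(\bz)Y_i(\bz)$ is unbiased with variance at most $B^2\gamma^2/m$.

\subsection{Sampling Access}

Let $\bz^0,\bz^1,\dots,\bz^R$ be independent draws from the design, and put $N=R+1$. The experiment is run with $\bz^0$. The analyst sees all $N$ assignments and the outcomes $Y_i(\bz^0)$. The minimax risk is
\[
\risk(R)=\max_{G}\ \inf_{\widehat{\TTE}}\ \sup\ \E\big[(\widehat{\TTE}-\TTE)^2\big].
\]
The maximum is over graphs with $n$ units and neighborhoods of size at most $d$. The supremum is over $(\gamma,\Delta)$-regular designs and outcomes satisfying Assumptions~\ref{ass:order} and~\ref{ass:bounded}. The estimator may use $G$, $\beta$, $B$, $\gamma$ and $\Delta$. Since draws can be ignored, $\risk(R)$ is nonincreasing in $R$.

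\section{The Pooled Pseudoinverse Estimator}

\subsection{Failure of the Plug-in Estimator}

The plug-in estimator replaces $\Sigma_i$ in $w_i^*$ by $\frac1R\sum_{r=1}^R\tbz_i^r(\tbz_i^r)^\intercal$. It fits a weight function on the simulated assignments and then evaluates it at $\bz^0$, where the function may be very large.

\begin{proposition}\label{prop:plugin}
Let $\beta=1$, let $d\ge6$ be even, and let $R\ge4d\log(4d+4)$. On $m$ disjoint cliques of size $d$, there is a $(\sqrt8,d)$-regular design under which the plug-in estimator, applied to the constant outcomes $Y_i\equiv B$, has mean squared error at least $B^22^{d-9}/(mR)$.
\end{proposition}

\begin{proof}
Write $d=2k+2$ and name the units of a clique $a,b,u_1,u_1',\dots,u_k,u_k'$. Identify assignments with treated sets. Let $\mathcal A$ consist of the $d-1$ sets
\[
\{a\},\quad\{u_1\},\quad\{u_1'\},\quad\text{and}\quad\{a,u_l,u_l',u_{l+1}\},\quad\{a,u_l,u_l',u_{l+1}'\}\quad(1\le l<k).
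\]
Assign the cliques independently. Give probability $1/4$ to each of $\zero$ and $\one$, probability $1/(4R)$ to $\{u_k\}$, and spread the rest evenly over $\mathcal A$. Putting weight $4$ on $\one$ and $-4$ on $\zero$ in \eqref{eq:variational} shows that $\gamma_i^2\le8$.

Consider the $d+1$ assignments $\zero$, $\mathcal A$, $\one$, in that order. They are affinely independent, since each one after the first treats a new unit. Each has probability at least $1/(4d)$. With probability at least $1-\frac14-(d+1)e^{-R/(4d)}\ge\frac12$, the simulated draws contain all of them and miss $\{u_k\}$.

On this event, let $\hat\mu$ be the empirical law of the draws. The plug-in weight is an affine function $w$ with $\sum_{\bz}\hat\mu(\bz)w(\bz)\tbz_i=\theta_i$. Since $\theta_i$ is the difference of the vectors $\tbz_i$ at $\one$ and $\zero$, affine independence forces $w=0$ on $\mathcal A$ and $w(\zero)=-\alpha$, where $\alpha=1/\hat\mu(\zero)\ge1$. Solving these equations in order, the coefficient of $a$ is $\alpha$, and those of $u_l$ and $u_l'$ are $(-2)^{l-1}\alpha$. Hence $|w(\{u_k\})|\ge2^{k-1}-1\ge2^{k-2}$.

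The realized weight $W$ of a clique therefore has $\E[W^2]\ge2^{d-6}/(8R)$. The estimator is $B$ times an average of $m$ independent copies of $W$, and $\TTE=0$. Its mean squared error is thus at least $B^2\E[W^2]/m$.
\end{proof}

\subsection{Deriving the Pooled Estimator}

We make two changes. The first is to treat $\bz^0$ exactly like the simulated draws. The empirical version of \eqref{eq:variational} then asks for weights $w=(w_0,\dots,w_R)$ that minimize $\frac1N\sum_rw_r^2$ subject to $\frac1N\sum_rw_r\tbz_i^r=\theta_i$. When this is feasible, its solution is the pseudoinverse weight for the pooled matrix
\[
\widehat\Sigma_i=\frac1N\sum_{r=0}^R\tbz_i^r(\tbz_i^r)^\intercal,
\]
and its value is $\Gamma_i(\widehat\Sigma_i)$.

The second change is to turn the constraint into a penalty, in a norm suited to bounded outcomes. Let $\bx_i(\bz)$ have entries $\prod_{j\in S}(2z_j-1)$, over the same sets $S$ as $\tbz_i$. This is an invertible linear transformation of $\tbz_i$, so we may write $Y_i(\bz)=\langle\ba_i,\bx_i(\bz)\rangle$. The Boolean Bohnenblust--Hille inequality \citep[Theorem~1.1]{defant} states that
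\[
\|\ba_i\|_{2\beta/(\beta+1)}\le K\max_{\bz}|Y_i(\bz)|
\]
for a constant $K$ depending only on $\beta$. Set $q=2\beta/(\beta-1)$ if $\beta\ge2$, and $q=2\log_2(d+1)$ if $\beta=1$. In both cases $q\ge2$, and H\"older's inequality and \eqref{eq:V} give
\begin{equation}\label{eq:holder}
|\langle\ba_i,\be\rangle|\le KB\|\be\|_q\quad\text{for all }\be,\qquad\text{and}\qquad qD^{2/q}\le CV.
\end{equation}
Define the imbalance and the objective
\[
\be_i(w)=\frac1N\sum_{r=0}^Rw_r\bx_i(\bz^r)-\big(\bx_i(\one)-\bx_i(\zero)\big),\qquad
\Psi_i(w)=\frac1{mN}\sum_{r=0}^Rw_r^2+K^2\|\be_i(w)\|_q^2 .
\]
The function $\Psi_i$ is strongly convex, so it has a unique minimizer $\hat w_i=(\hat w_{i,0},\dots,\hat w_{i,R})$. The \emph{pooled pseudoinverse estimator} is
\[
\pool=\frac1n\sum_{i=1}^n\hat w_{i,0}\,Y_i(\bz^0).
\]

\subsection{Relationship to the Horvitz--Thompson Estimator}\label{sec:ht}

Suppose that an exposure has probability $\pi$ and occurs in $X$ of the simulated draws. If it also occurs in the experiment, its pooled frequency is $(X+1)/(R+1)$. This is the estimate used by \citet{fattorini} and \citet{aronow}. The resulting Horvitz--Thompson weight has mean $1-(1-\pi)^{R+1}$ and second moment at most $2/\pi$. So $O(\pi^{-1}\log m)$ draws preserve the known-design bound up to a constant factor.

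Pooling extends this correction to low-order models, but the geometric decay does not extend. The Horvitz--Thompson estimator uses two local assignments, and a bound on its weights forces both to be likely. The pseudoinverse estimator can depend slightly on assignments that are extremely rare, at almost no cost in $\gamma$.

\section{Bias and Variance}

The objective $\Psi_i$ controls the bias and the variance together.

\begin{lemma}\label{lem:exchange}
Under Assumptions~\ref{ass:order} and~\ref{ass:bounded}, for every $(\gamma,\Delta)$-regular design,
\[
\MSE(\pool)\le\frac{B^2}{n}\sum_{i=1}^n\E\big[\min_w\Psi_i(w)\big].
\]
\end{lemma}

\begin{proof}
By uniqueness, permuting the assignments permutes the entries of $\hat w_i$. The pairs $(\hat w_{i,r},\bz^r)$, $0\le r\le R$, therefore have a common law. With $X_i=\hat w_{i,0}Y_i(\bz^0)$, this gives
\begin{align*}
\E[X_i]&=\E\Big[\frac1N\sum_r\hat w_{i,r}Y_i(\bz^r)\Big]=Y_i(\one)-Y_i(\zero)+\E\langle\ba_i,\be_i(\hat w_i)\rangle,\\
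\E[X_i^2]&\le B^2\,\E\Big[\frac1N\sum_r\hat w_{i,r}^2\Big].
\end{align*}
By \eqref{eq:holder} and Jensen's inequality, the squared bias is at most $\frac{B^2}n\sum_iK^2\,\E\|\be_i(\hat w_i)\|_q^2$.

The variable $X_i$ is a function of $(\bz^r_{\cN_i})_{r=0}^R$. Hence $X_i\perp X_j$ whenever $\bz_{\cN_i}\perp\bz_{\cN_j}$. For the other pairs we use $2\cov(X_i,X_j)\le\E[X_i^2]+\E[X_j^2]$. The variance is then at most $\frac{\Delta}{n^2}\sum_i\E[X_i^2]$. Adding the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:order} and~\ref{ass:bounded}, for every graph, every $(\gamma,\Delta)$-regular design and every $R\ge0$,
\[
\MSE(\pool)\le B^2\gamma^2\Big(\frac1m+\frac{CV}{R+1}\Big).
\]
\end{theorem}

\begin{proof}
Evaluate $\Psi_i$ at the oracle weights $w_r=w_i^*(\bz^r)$. The first term has expectation $\gamma_i^2/m$. The imbalance is an average of $N$ independent centered vectors. With independent uniform signs $\epsilon_r$, symmetrization gives
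\[
\E\|\be_i(w)\|_q^2\le\frac4{N^2}\,\E\Big\|\sum_r\epsilon_rw_r\bx_i(\bz^r)\Big\|_q^2 .
\]
Condition on the assignments. The entries of $\bx_i$ are $\pm1$, so by Khintchine's inequality each coordinate of the last sum has $q$-th absolute moment at most $(q\sum_rw_r^2)^{q/2}$. By Jensen's inequality, its squared $q$-norm has conditional expectation at most $qD^{2/q}\sum_rw_r^2$. Thus $\E\|\be_i(w)\|_q^2\le CV\gamma_i^2/N$ by \eqref{eq:holder}, and Lemma~\ref{lem:exchange} finishes the proof.
\end{proof}

\subsection{Designs with Bounded Leverage}

The same estimator does much better on well-behaved designs. Let $\kappa$ be the largest value of $\tbz_i^\intercal\Sigma_i^\dagger\tbz_i$ over units $i$ and assignments of positive probability.

\begin{corollary}\label{cor:leverage}
In the setting of Theorem~\ref{thm:upper}, for every $\varepsilon\in(0,1)$,
\[
\MSE(\pool)\le B^2\Big(\frac{\gamma^2}{(1-\varepsilon)m}+CV\kappa\,e^{-\varepsilon^2R/(2\kappa)}\Big).
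\]
\end{corollary}

\begin{proof}
We use the matrix Chernoff bound \citep[Theorem~1.1]{tropp}. It implies that an average of $N$ independent positive semidefinite $k\times k$ matrices, each with mean $I$ and norm at most $\kappa$, has an eigenvalue below $1-\varepsilon$ with probability at most $ke^{-\varepsilon^2N/(2\kappa)}$.

Apply this after whitening on the column space of $\Sigma_i$, whose dimension is $\E[\tbz_i^\intercal\Sigma_i^\dagger\tbz_i]\le\kappa$. Outside the exceptional event, $\widehat\Sigma_i\succeq(1-\varepsilon)\Sigma_i$, so
\[
\min\Psi_i\le\Gamma_i(\widehat\Sigma_i)/m\le\gamma^2/((1-\varepsilon)m).
\]
On the exceptional event, $\min\Psi_i\le\Psi_i(0)\le4K^2D^{2/q}\le CV$. Now apply Lemma~\ref{lem:exchange}.
\end{proof}

\subsection{Randomized Cluster Designs}

In the designs of \citet{ugander}, a clustering $\cC$ is drawn at random, and its clusters are treated independently with probability $p\in(0,1)$. Given $\cC$, the design matrix $\Sigma_i(\cC)$ is explicit: its $(S,T)$ entry is $p$ raised to the number of clusters meeting $S\cup T$. Suppose that the sampler reports its clusterings $\cC^0,\dots,\cC^R$, where $\cC^0$ produced $\bz^0$. Put
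\[
\overline\Sigma_i=\frac1N\sum_{r=0}^R\Sigma_i(\cC^r),\qquad W_i=\big\langle\overline\Sigma_i^{\,\dagger}\theta_i,\tbz_i^0\big\rangle .
\]

\begin{proposition}\label{prop:rgcr}
Under Assumption~\ref{ass:order}, the estimator $\frac1n\sum_iW_iY_i(\bz^0)$ is unbiased for every $R\ge0$. Moreover, $\E[W_i^2]$ is nonincreasing in $R$ and converges to $\gamma_i^2$.
\end{proposition}

\begin{proof}
For every clustering, $\theta_i$ lies in the column space of $\Sigma_i(\cC)$ \citep[proof of Corollary~1]{eichhorn}. It therefore lies in that of $\overline\Sigma_i$. Conditioning on the clusterings and then using their exchangeability,
\[
\E[W_i\tbz_i^0]=\E\big[\Sigma_i(\cC^0)\overline\Sigma_i^{\,\dagger}\theta_i\big]=\E\big[\overline\Sigma_i\overline\Sigma_i^{\,\dagger}\theta_i\big]=\theta_i .
\]
This proves unbiasedness. The same steps give $\E[W_i^2]=\E[\Gamma_i(\overline\Sigma_i)]$.

The matrix $\overline\Sigma_i$ is the mean of its leave-one-out versions. Convexity of $\Gamma_i$ thus gives monotonicity in $R$, and it also gives $\E[W_i^2]\ge\gamma_i^2$. There are finitely many clusterings. So $\Gamma_i(\overline\Sigma_i)$ is uniformly bounded, and for each $\varepsilon>0$ we have $\overline\Sigma_i\succeq(1-\varepsilon)\Sigma_i$ eventually, almost surely. The limit follows.
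\end{proof}

\section{Lower Bound}

We now show that the second term in Theorem~\ref{thm:upper} cannot be avoided.

\begin{theorem}\label{thm:lower}
Suppose that $d\ge C\log n$, $\gamma\ge C$, $d\mid\Delta\mid n$ and $R\ge V\log(2m)$. Then
\[
\risk(R)\ge cB^2\min\Big\{1,\ \frac{\gamma^2}m+\frac{\gamma^2V}{R\log(2+mV/R)}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
Suppose that $d\ge C\log n$, $\gamma\ge C$, $d\mid\Delta\mid n$ and $m\ge C\gamma^2$. The least $R$ with $\risk(R)\le2B^2\gamma^2/m$ lies between $c\,mV$ and $C\,mV$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, take $R_0=\lceil mV/\xi_0\rceil$ for a large constant $\xi_0$. If $m$ is large enough in terms of $\xi_0$, then $R_0\ge V\log(2m)$ and $\xi_0/2\le mV/R_0\le\xi_0$. Theorem~\ref{thm:lower} gives
\[
\risk(R_0)\ge cB^2\min\Big\{1,\ \frac{\gamma^2}m\cdot\frac{\xi_0}{2\log(2+\xi_0)}\Big\}.
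\]
This exceeds $2B^2\gamma^2/m$ once $\xi_0$ and $m/\gamma^2$ are large. By monotonicity, the same holds for all $R\le R_0$.
\end{proof}

The idea behind Theorem~\ref{thm:lower} is as follows. We construct outcomes that vanish on all common assignments, and whose total effect is $\delta$ times their average over about $V$ rare assignments. If each rare assignment has probability about $1/R$, then $\gamma$ stays bounded for $\delta$ as large as about $\sqrt{V/R}$. Averaging the rare outcomes correctly requires their probabilities, and $R$ draws do not reveal these.

\subsection{Constructing the Outcomes}

We begin with multilinear forms. A \emph{point} is a tuple $u=(u^1,\dots,u^\beta)$ of vectors in $\{-1,0,1\}^h$. For a $\beta$-linear form $F$ on $(\mathbb R^h)^\beta$, let $\|F\|$ be the maximum of $|F|$ on $([-1,1]^h)^\beta$.

\begin{lemma}\label{lem:forms}
Let $d\ge C$. There are integers $h\le d/(4\beta)$ and $M\in[cV,V]$, and a constant $C_0=C_0(\beta)$, such that the following holds for every $\omega\in[0,1]$. There are points $y_0,y_1,\dots,y_M$, finitely many points $v_j$, numbers $\alpha_j$ with $\sum_j|\alpha_j|\le4$, and $\beta$-linear forms $F_\sigma$ indexed by $\sigma\in\{\pm1\}^M$, such that:
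\begin{enumerate}[(a)]
\item $F_\sigma(y_k)=\sigma_k$ for $1\le k\le M$, and $F_\sigma(v_j)=0$ for all $j$;
\item every $\beta$-linear form $F$ satisfies $F(y_0)=\frac1M\sum_{k=1}^MF(y_k)+\sum_j\alpha_jF(v_j)$;
\item if the $\sigma_k$ are independent with common mean $\omega$, or with common mean $-\omega$, then $\|F_\sigma\|\le C_0$ with probability at least $1-2^{-d}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:proofs}. Next we move these forms to the Boolean cube. A chain of $J$ halvings shrinks the role of the points $y_k$ by a factor exponential in $J$, while using only $O(J)$ extra units.

\begin{lemma}\label{lem:embed}
In the setting of Lemma~\ref{lem:forms}, let $J\ge2$ be even with $\beta(2J+3)\le d/2$, and put $\delta=2^{-\beta(J-1)}$. There are polynomials $f_\sigma$ of degree at most $\beta$ on $\{0,1\}^d$ and assignments $\zeta_1,\dots,\zeta_M\in\{0,1\}^d$ with
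\[
f_\sigma(\zeta_k)=\sigma_k,\qquad f_\sigma(\zero)=0,\qquad\max|f_\sigma|\le7^\beta\|F_\sigma\|.
\]
Let $\cZ$ be the set of common zeros of the $f_\sigma$ in $\{0,1\}^d$. There are a constant $A=A(\beta)\ge1$ and numbers $a(z)$ with $\sum_{z\in\cZ}|a(z)|\le A$ such that \emph{every} polynomial $f$ of degree at most $\beta$ satisfies
\begin{equation}\label{eq:identity}
f(\one)-f(\zero)=\frac\delta M\sum_{k=1}^Mf(\zeta_k)+\sum_{z\in\cZ}a(z)f(z).
\end{equation}
\end{lemma}

\begin{proof}
Split the coordinates into $\beta$ groups, each of size at least $2h+2J+3$. We first work inside group $l$, and write $y=y_0^l$.

Write a vector on this group as $z=(z^+,z^-,z^\circ)$ with $z^\pm\in\mathbb R^h$. Among the coordinates of $z^\circ$, pick distinct unit vectors $e_*$ and $e_j,e_j'$ for $0\le j\le J$, and put $E_j=e_j+e_j'$. Define a linear form $g$ by
\[
g(e_j)=g(e_j')=(-\tfrac12)^j,\qquad g(e_*)=-2\sum_{j<J}(-\tfrac12)^j,
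\]
with $g=0$ on all other coordinates. Define the linear map
\[
U_lz=z^+-z^-+g(z)\,y .
\]
On binary vectors $|g|\le6$, so $\|U_lz\|_\infty\le7$. For $u\in\{-1,0,1\}^h$ with positive and negative parts $u_\pm$, put $\zeta(u)=(u_+,u_-,0)$. This vector is binary, and $U_l\zeta(u)=u$. Also define the linear map $\iota(u)=(u,0,0)$.

Call a binary vector \emph{null} if $U_l$ sends it to zero. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients. Every vector in square brackets below is null:
\begin{align}
\iota(u)&=\zeta(u)-[(u_-,u_-,0)],\label{eq:lift}\\
E_0&=2\iota(y)+[e_0+\zeta(-y)]+[e_0'+\zeta(-y)]-2[(y_+,y_+,0)],\notag\\
E_{j+1}&=-\tfrac12E_j+\tfrac12[e_j+E_{j+1}]+\tfrac12[e_j'+E_{j+1}]\qquad(j<J),\notag\\
\one&=E_J+[\one-E_J].\notag
\end{align}
By induction, $E_j-2(-\frac12)^j\iota(y)$ is a combination of null vectors of weight at most $4$. Since $J$ is even,
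\begin{equation}\label{eq:ones}
\one=2^{1-J}\iota(y_0^l)+(\text{a combination of null vectors of weight at most }5).
\end{equation}

Now write $z=(z^1,\dots,z^\beta)$ for the $\beta$ groups, and apply $\zeta$ and $\iota$ to points group by group. Set
\[
f_\sigma(z)=F_\sigma(U_1z^1,\dots,U_\beta z^\beta),\qquad\zeta_k=\zeta(y_k).
\]
The three stated properties of $f_\sigma$ follow. The set $\cZ$ contains every $\zeta(v_j)$, and every assignment that is null on some group.

To prove \eqref{eq:identity}, define
\[
\Phi_f(z^1,\dots,z^\beta)=\sum_{T\subseteq[\beta]}(-1)^{\beta-|T|}f(z_T),
\]
where $z_T$ is $z$ with the groups outside $T$ set to zero. This keeps exactly the monomials of $f$ that involve every group. Since $\deg f\le\beta$, it is a $\beta$-linear form.

For linear functionals of $f$, write $X\sim X'$ if $X-X'$ is a combination of evaluations on $\cZ$ whose weight is bounded in terms of $\beta$. We have two rules. First, $\Phi_f(z)\sim f(z)$ for binary $z$, because the zero vector is null. Second, $\Phi_f(z)\sim0$ if $z$ is binary and null on some group. Expanding multilinearly with \eqref{eq:ones} and \eqref{eq:lift}, and using Lemma~\ref{lem:forms}(b) for the form $\Phi_f\circ\iota$,
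\begin{align*}
f(\one)-f(\zero)\sim\Phi_f(\one,\dots,\one)\sim\delta\,\Phi_f(\iota(y_0))
&=\frac\delta M\sum_{k=1}^M\Phi_f(\iota(y_k))+\delta\sum_j\alpha_j\Phi_f(\iota(v_j))\\
&\sim\frac\delta M\sum_{k=1}^Mf(\zeta_k)+\delta\sum_j\alpha_jf(\zeta(v_j)).
\end{align*}
The last sum is a combination of evaluations on $\cZ$ of weight at most $4$.
\end{proof}

\subsection{Constructing the Designs}

We will correlate the sign $\sigma_k$ with the probability of $\zeta_k$, in a way that a few draws cannot detect. The following standard form of moment matching is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:moments}
For every integer $L\ge1$ there is a random pair $(\lambda,\epsilon)\in[1,4L^2]\times\{\pm1\}$ with $\E[\epsilon]\ge\frac12$ and $\E[\epsilon\lambda^j]=0$ for $1\le j\le L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The graph is a union of disjoint cliques of size $d$, arranged into $m$ blocks of $\Delta$ units. Blocks are assigned independently, and all cliques in a block receive the same pattern $z\in\{0,1\}^d$. Such a design has dependency degree at most $\Delta$. It suffices to prove the bound for each of the two terms separately on this graph.

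\textbf{Step 1: The first term.} Treat each block entirely with probability $p=2/\gamma^2\le\frac12$, and not at all otherwise. Then $\gamma_i^2\le\frac1p+\frac1{1-p}\le\gamma^2$. Draw $\vartheta$ uniformly from $[0,1]$, and given $\vartheta$ draw independent Bernoulli$(\vartheta)$ variables $\eta_b$, one per block. Set $Y_i(\bz)=B\eta_bz_i$ for $i$ in block $b$.

If $T$ blocks are treated, the expected posterior variance of $\vartheta$ is $1/(6(T+2))$. The posterior variance of the sum of the unobserved $\eta_b$ is at least $(m-T)^2$ times that of $\vartheta$. By convexity of $x^2/y$, the Bayes risk is at least
\[
B^2\,\E\Big[\frac{(1-T/m)^2}{6(T+2)}\Big]\ge\frac{B^2(1-p)^2}{6(mp+2)}\ge\frac{B^2}{96}\min\Big\{1,\frac{\gamma^2}m\Big\}.
\]
This holds even if the design is known. Put $\xi=mV/R$. The bound just shown proves the theorem when $m<160$ or $\xi<1$, so assume that $m\ge160$ and $\xi\ge1$.

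\textbf{Step 2: Parameters.} With $M$ from Lemma~\ref{lem:forms}, set
\[
L=\lceil2\log(2+\xi)\rceil,\qquad\Lambda=4L^2,\qquad\pi=\frac L{e^2R},\qquad
\rho=\min\Big\{1,\frac{\gamma^2M\pi}{2\Lambda}\Big\}=\min\Big\{1,\frac{\gamma^2M}{8e^2RL}\Big\}.
\]
Since $R\ge V\log(2m)$, we have $\xi\le m$ and $L\le3\log(2m)$. Hence $M\pi\le3/e^2<\frac12$.

Let $J\ge2$ be the least even integer for which $\delta=2^{-\beta(J-1)}$ satisfies $\delta^2\le\rho$. Then $\delta^2\ge16^{-\beta}\rho$. Since $R\le mV$ and $M\ge cV$, we have $1/\rho\le CmL$, and so $J\le C\log n$. The hypothesis on $d$ therefore gives $\beta(2J+3)\le d/2$. Take $(\lambda,\epsilon)$ from Lemma~\ref{lem:moments}, and apply Lemmas~\ref{lem:forms} and~\ref{lem:embed} with $\omega=\E[\epsilon]$.

\textbf{Step 3: The designs.} Fix a law $\nu$ on $\cZ$ with $\nu(\zero)\ge\frac12$ and $\nu(z)\ge|a(z)|/(2A)$ for all $z\in\cZ$. Given $\lambda_1,\dots,\lambda_M\in[1,\Lambda]$, generate the pattern of a block in two stages.
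\begin{itemize}
\item Choose a \emph{slot}. Each $k\in[M]$ has probability $\pi$, and slot $0$ has probability $1-M\pi$.
\item In slot $0$, draw the pattern from $\nu$. In slot $k\ge1$, output $\zeta_k$ with probability $\lambda_k/\Lambda$, and $\zero$ otherwise.
\end{itemize}
Each $z\in\cZ$ has probability at least $|a(z)|/(4A)$. The $\zeta_k$ are distinct and lie outside $\cZ$, and each has probability at least $\pi/\Lambda$. Dividing the nonzero coefficients in \eqref{eq:identity} by the probabilities of their assignments gives a feasible weight in \eqref{eq:variational}. Therefore
\[
\gamma_i^2\le4A^2+\frac{\delta^2\Lambda}{M\pi}\le\gamma^2,
\]
provided $\gamma^2\ge8A^2$. The design is thus $(\gamma,\Delta)$-regular, whatever values $\lambda_k$ the blocks use.

\textbf{Step 4: Two priors.} For $s\in\{\pm1\}$, define a prior as follows. Draw independent copies $(\lambda_{bk},\epsilon_{bk})$ of $(\lambda,\epsilon)$ for $b\in[m]$ and $k\in[M]$. Block $b$ uses the design with parameters $(\lambda_{bk})_k$. Each of its units has outcome $B'f_{\sigma_b}$, evaluated at the pattern of its clique, where $\sigma_b=(s\epsilon_{bk})_k$ and $B'=B/(7^\beta C_0)$. Let $P_s$ be the joint law of the instance and the data.

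By Lemma~\ref{lem:forms}(c), Assumption~\ref{ass:bounded} fails with probability at most $m2^{-d}\le0.1$. By \eqref{eq:identity},
\[
\TTE=sB'\delta\,\bar\epsilon,
\]
where $\bar\epsilon$ is the mean of all $mM$ signs $\epsilon_{bk}$. Chebyshev's inequality gives $P_s(\bar\epsilon<\frac14)\le16/(mM)\le0.1$.

\textbf{Step 5: The data barely depend on $s$.} Give the analyst the slots of all assignments as well. The law of the slots does not depend on $s$ or on the instance. The data of a block then consist of its slots, its $R+1$ patterns and one outcome value. Different blocks are independent under $P_s$.

Fix a block and condition on its slots. If the realized assignment is in slot $0$, the outcome is zero, and the conditional law of the data does not depend on $s$.

Suppose instead that the realized assignment is in slot $k\ge1$, together with $\ell<L$ simulated draws. The data from the other slots are independent of those from slot $k$, and their law does not depend on $s$. Within slot $k$, a configuration with realized pattern $\zero$ has outcome zero, and its probability does not depend on $s$. In any other configuration the realized pattern is $\zeta_k$, some specified $j$ of the $\ell$ draws equal $\zeta_k$, and the outcome is $B'x$ for a sign $x$. Its probability is
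\[
\E\Big[\Big(\frac\lambda\Lambda\Big)^{j+1}\Big(1-\frac\lambda\Lambda\Big)^{\ell-j}\,\frac{1+sx\epsilon}2\Big].
\]
The polynomial in $\lambda$ has degree at most $L$ and no constant term. By Lemma~\ref{lem:moments}, this probability does not depend on $s$ either.

The conditional laws can thus differ only if, in some block, the realized assignment shares a slot $k\ge1$ with at least $L$ draws. The total variation distance between the two laws of the data is at most
\[
mM\pi\binom RL\pi^L\le mM\pi\Big(\frac{eR\pi}L\Big)^L\le e^{-2}\,\xi Le^{-L}\le2e^{-3}<0.1,
\]
where we used $\xi\le e^{L/2}$ and $Le^{-L/2}\le2/e$.

\textbf{Step 6: Conclusion.} For any estimator, Step 5 gives an $s$ with $P_s(s\,\widehat{\TTE}\le0)\ge0.45$. By Step 4, with $P_s$-probability at least $0.25$ the instance satisfies our assumptions and $|\widehat{\TTE}-\TTE|\ge B'\delta/4$. Some valid instance therefore has mean squared error at least
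\[
\frac{(B'\delta)^2}{64}\ge cB^2\rho\ge cB^2\min\Big\{1,\frac{\gamma^2V}{R\log(2+\xi)}\Big\}.\qedhere
\]
\end{proof}

The block designs in Step 3 share one support, and their probabilities agree to within a factor $\Lambda$. In the proof of Corollary~\ref{cor:threshold}, $\Lambda$ is a constant. So order $mV$ draws are needed even by an analyst who already knows the probability of every neighborhood assignment to within a constant factor.

Some growth condition on $d$ is necessary, as the next remark shows. Its proof is in Appendix~\ref{sec:proofs}.

\begin{remark}\label{rem:fixed}
For all $d$ and $\beta$ there is a number $H(d,\beta)$ such that, in the setting of Theorem~\ref{thm:upper}, $R\ge H(d,\beta)\,\gamma^2\log(2m)$ implies $\MSE(\pool)\le2B^2\gamma^2/m$.
\end{remark}

Corollary~\ref{cor:threshold}, applied with $\Delta=d$, constant $\gamma$ and $\log n$ proportional to $d$, shows that $H(d,\beta)$ must grow at least exponentially in $d$.

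\section{Practical Considerations}

\paragraph{Computation and tuning.} For each unit, $\Psi_i$ is an unconstrained convex objective with $R+1$ variables and at most $D$ features. It involves neither $B$ nor $\gamma$. If $\Delta$ is also unknown, one may replace $m$ in $\Psi_i$ by $N/V$. The proofs of Lemma~\ref{lem:exchange} and Theorem~\ref{thm:upper} then give $\E[\hat w_{i,0}^2]\le C\gamma^2$ and squared bias at most $CB^2\gamma^2V/N$. Theorem~\ref{thm:upper} therefore still holds up to a constant factor.

\paragraph{Choosing the number of draws.} The quantity $\frac{B^2}n\sum_i\min\Psi_i$ can be computed without any outcomes. By Lemma~\ref{lem:exchange}, its expectation bounds the mean squared error, simulation bias included. Pilot simulations can thus show whether a given design needs anything close to $mV$ draws. The same quantity can be used to compare candidate designs at a fixed simulation budget.

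\paragraph{What the sampler should report.} Theorem~\ref{thm:lower} concerns designs about which little else is known. When a design is a mixture of cluster randomized designs, recording the clusterings removes simulation bias altogether. This requires including the clustering that was actually used in the pool.

\section{Conclusion}

Sampling access to a design is enough for estimation in low-order outcome models, but it has a cost. When $d\ge C\log n$, keeping the known-design guarantee takes $\Theta(md^{\beta-1})$ draws in the worst case for $\beta\ge2$, and $\Theta(m\log d)$ draws for $\beta=1$. The pooled estimator achieves this, and the plug-in estimator does not.

Two questions remain. One is whether the logarithm in Theorem~\ref{thm:lower} reflects a real gain when $R$ is far below $mV$, as a similar logarithm does in support size estimation \citep{wu}. The other is which designs used in practice have small enough leverage for Corollary~\ref{cor:leverage} to be useful.

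\begin{thebibliography}{99}\small

\bibitem[Alon and V\~u(1997)]{alon} N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79, 1997.

\bibitem[Aronow and Samii(2017)]{aronow} P.~M. Aronow and C.~Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics}, 11, 2017.

\bibitem[Athey et~al.(2018)]{athey} S.~Athey, G.~W. Imbens, and S.~Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society, Series B}, 80, 2018.

\bibitem[Blei(2001)]{blei} R.~Blei. \emph{Analysis in Integer and Fractional Dimensions}. Cambridge University Press, 2001.

\bibitem[Bohnenblust and Hille(1931)]{bohnenblust} H.~F. Bohnenblust and E.~Hille. On the absolute convergence of Dirichlet series. \emph{Annals of Mathematics}, 32, 1931.

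\bibitem[Cortez-Rodriguez et~al.(2023)]{cortez} M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference}, 11, 2023.

\bibitem[Defant et~al.(2019)]{defant} A.~Defant, M.~Masty{\l}o, and A.~P\'erez. On the Fourier spectrum of functions on Boolean cubes. \emph{Mathematische Annalen}, 374, 2019. arXiv:1706.03670.

\bibitem[Eichhorn et~al.(2024)]{eichhorn} M.~Eichhorn, S.~Khan, J.~Ugander, and C.~L. Yu. Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979, 2024.

\bibitem[Eskenazis and Ivanisvili(2022)]{eskenazis} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In \emph{STOC}, 2022.

\bibitem[Fattorini(2006)]{fattorini} L.~Fattorini. Applying the Horvitz--Thompson criterion in complex designs: a computer-intensive perspective for estimating inclusion probabilities. \emph{Biometrika}, 93, 2006.

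\bibitem[Harshaw et~al.(2022)]{harshaw} C.~Harshaw, F.~S\"avje, and Y.~Wang. A general design-based framework and estimator for randomized experiments. arXiv:2210.08698, 2022.

\bibitem[Hirshberg and Wager(2021)]{hirshberg} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Kahane(1985)]{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.

\bibitem[Kandiros et~al.(2026)]{kandiros} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

\bibitem[Karwa and Airoldi(2026)]{karwa} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

\bibitem[Lepski et~al.(1999)]{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

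\bibitem[Neu and Olkhovskaya(2020)]{neu} G.~Neu and J.~Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. In \emph{COLT}, 2020.

\bibitem[Swaminathan et~al.(2017)]{swaminathan} A.~Swaminathan, A.~Krishnamurthy, A.~Agarwal, M.~Dud\'ik, J.~Langford, D.~Jose, and I.~Zitouni. Off-policy evaluation for slate recommendation. In \emph{NeurIPS}, 2017.

\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Ugander and Yin(2023)]{ugander} J.~Ugander and H.~Yin. Randomized graph cluster randomization. \emph{Journal of Causal Inference}, 11, 2023.

\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[West et~al.(2020)]{west} R.~West, I.~Georgiev, A.~Gruson, and T.~Hachisuka. Continuous multiple importance sampling. \emph{ACM Transactions on Graphics}, 39, 2020.

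\bibitem[Wu and Yang(2019)]{wu} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Zeng et~al.(2024)]{zeng} Z.~Zeng, S.~Balakrishnan, Y.~Han, and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

\bibitem[Zubizarreta(2015)]{zubizarreta} J.~R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association}, 110, 2015.

\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:forms}}

\textbf{Case 1: $\beta=1$.} Let $M$ be the largest integer with $h=M2^M\le d/4$. Index the coordinates by pairs $(\tau,r)$ with $\tau\in\{\pm1\}^M$ and $r\in\mathbb Z_M$. Reading the subscripts of $\tau$ modulo $M$, define
\[
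F_\sigma(u)=\frac1M\sum_ru(\sigma,r),\qquad y_k(\tau,r)=\tau_k\quad(1\le k\le M),\qquad x_t(\tau,r)=\tau_{r+t}\quad(t\in\mathbb Z_M).
\]
Put $y_0=x_0$ and $v_t=(x_0-x_t)/2$. Then $F_\sigma(y_k)=\sigma_k$, and $F_\sigma(x_t)$ does not depend on $t$, which gives (a). Since $\sum_tx_t=\sum_{k=1}^My_k$, we have $y_0=\frac1M\sum_{k=1}^My_k+\frac2M\sum_tv_t$, which gives (b). Finally, $\|F_\sigma\|=1$ for all $\sigma$.

\textbf{Case 2: $\beta\ge2$.} Let $h$ be the largest power of $4$ not exceeding $d/(4\beta)$, and put $M=h^{\beta-1}$. There are two orthogonal bases $(X_r)_{r\in[h]}$ and $(H_a)_{a\in[h]}$ of $\mathbb R^h$, both consisting of sign vectors, with
\[
\frac1h\sum_rX_r=e_1,\qquad\langle\one,H_a\rangle=|\langle X_r,H_a\rangle|=\sqrt h\quad\text{for all }r,a.
\]
Here $e_1,\dots,e_h$ is the standard basis. For $h=4$, take the rows of the Sylvester--Hadamard matrix and the vectors $\one-2e_a$. For larger $h$, take tensor powers.

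For each $t=(t_1,\dots,t_{\beta-2})\in[h]^{\beta-2}$, let $\Pi_t$ be a permutation matrix, to be chosen below. When $\beta=2$ there is a single, empty, tuple $t$. Identify $[M]$ with the pairs $(t,a)$, and define
\begin{align*}
F_\sigma(u)&=h^{-\beta}\sum_{t,a}\sigma_{t,a}\Big(\prod_{l\le\beta-2}\langle X_{t_l},u^l\rangle\Big)\langle H_a,u^{\beta-1}\rangle\langle\Pi_tH_a,u^\beta\rangle,\\
y_0&=(e_1,\dots,e_1,\one,\one),\\
y_{t,a}&=(X_{t_1},\dots,X_{t_{\beta-2}},\,H_a,\,\Pi_tH_a),\\
v_{t,r,\pm}&=\Big(X_{t_1},\dots,X_{t_{\beta-2}},\,\frac{\one\pm X_r}2,\,\Pi_t\frac{\one\mp X_r}2\Big).
\end{align*}

\emph{Part (a).} Orthogonality gives $F_\sigma(y_{t,a})=\sigma_{t,a}$. At $v_{t,r,\pm}$, only the terms with the same $t$ can be nonzero. Each of them contains the factor $\langle H_a,\one\rangle^2-\langle H_a,X_r\rangle^2=0$.

\emph{Part (b).} For each $r$,
\[
\one\otimes\one=X_r\otimes X_r+2\sum_\pm\frac{\one\pm X_r}2\otimes\frac{\one\mp X_r}2 .
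\]
Average over $r$, and use $\sum_rX_r\otimes X_r=\sum_aH_a\otimes H_a$, which holds because both sides equal $hI$. Apply $\Pi_t$ to the second factor; this leaves the left side unchanged. Then tensor with $X_{t_1}\otimes\dots\otimes X_{t_{\beta-2}}$ and average over $t$. The result is (b), with coefficient $2/M$ on each of the $2M$ points $v_{t,r,\pm}$.

\emph{Part (c).} We first record a bound for random permutations. Let $x$ be a uniformly random rearrangement of a fixed sign vector. Then for every $Q\in\mathbb R^h$,
\begin{equation}\label{eq:perm}
\E\exp\langle Q,x-\E x\rangle\le\exp\|Q\|_2^2 .
\end{equation}
To see this, suppose first that $Q\ge0$. Each $e^{Q_jx_j}$ is a nonnegative combination of $1$ and the indicator of $x_j=1$. Also, $\Pr(x_j=1\text{ for all }j\in T)\le\prod_{j\in T}\Pr(x_j=1)$ for every set $T$. Hence $\E\prod_je^{Q_jx_j}\le\prod_j\E e^{Q_jx_j}$, and Hoeffding's lemma bounds the left side of \eqref{eq:perm} by $\exp(\|Q\|_2^2/2)$. The case $Q\le0$ is symmetric. For general $Q$, split it into positive and negative parts and apply Cauchy--Schwarz.

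Now take the $\Pi_t$ independent and uniform, and the $\sigma_{t,a}$ independent with mean $\omega$. Fix $u\in(\{\pm1\}^h)^\beta$, and put
\[
\varphi_t=\prod_{l\le\beta-2}\frac{\langle X_{t_l},u^l\rangle}h,\qquad\psi_a=\frac{\langle H_a,u^{\beta-1}\rangle}h,\qquad Q_t=\frac1h\sum_a\sigma_{t,a}\psi_aH_a .
\]
By orthogonality, $\sum_t\varphi_t^2=\sum_a\psi_a^2=1$ and $\|Q_t\|_2^2=1/h$. Also $|\sum_t\varphi_t|=1$, because $\frac1h\sum_rX_r=e_1$. With $\bar u$ the mean of the entries of $u^\beta$,
\[
F_\sigma(u)=\sum_t\varphi_t\langle Q_t,\Pi_t^\intercal u^\beta\rangle,\qquad
\E[F_\sigma(u)\mid\sigma]=\frac{\bar u}{\sqrt h}\sum_{t,a}\sigma_{t,a}\varphi_t\psi_a .
\]
Since $|\sum_a\psi_a|\le\sqrt h$, it follows that $|\E F_\sigma(u)|\le1$. Apply \eqref{eq:perm} conditionally on $\sigma$, and then Hoeffding's lemma to the conditional mean. For every real $\eta$,
\[
\E\exp\big(\eta(F_\sigma(u)-\E F_\sigma(u))\big)\le\exp\Big(\frac{\eta^2}h+\frac{\eta^2}{2h}\Big).
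\]
Thus $\Pr(|F_\sigma(u)|>C_0)\le2e^{-h(C_0-1)^2/6}$ for $C_0\ge1$. A multilinear form attains its norm at sign vectors, so
\[
\Pr(\|F_\sigma\|>C_0)\le2^{\beta h+1}e^{-h(C_0-1)^2/6}.
\]
Since $h>d/(16\beta)$, this is at most $2^{-d}$ for a suitable $C_0(\beta)$. Fix permutations for which the probability over $\sigma$ alone is at most $2^{-d}$. Because $F_{-\sigma}=-F_\sigma$, the same permutations work for mean $-\omega$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:moments}}

Put $\Lambda=4L^2$. Let $P$ be a polynomial of degree at most $L$ with $P(0)=1$, and let $S=\max_{[0,\Lambda]}|P|\ge1$. Markov's inequality for polynomials gives $|P'|\le2L^2S/\Lambda=S/2$ on $[0,\Lambda]$. Hence $\max_{[1,\Lambda]}|P|\ge S/2\ge\frac12$.

So in the space of continuous functions on $[1,\Lambda]$, the constant $1$ is at distance at least $\frac12$ from the span of $\lambda,\dots,\lambda^L$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\eta$ of total variation one that annihilates this span and has $\int d\eta\ge\frac12$. Draw $\lambda$ from $|\eta|$ and set $\epsilon=(d\eta/d|\eta|)(\lambda)$. \hfill$\square$

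\subsection*{Proof of Remark~\ref{rem:fixed}}

Fix $i$ and let $\mu$ be the law of $\bz_{\cN_i}$, which takes at most $2^d$ values. There are only finitely many possible sets of vectors $\tbz_i$. So there is $Q=Q(d,\beta)\ge\sqrt{2^dD}$ with two properties for every such set. First, $\theta_i$ is either in its span or at distance more than $1/Q$ from it. Second, each $v$ in its span has a coefficient vector of Euclidean norm at most $Q\|v\|_2$.

Put $\eta_j=\gamma^{-2}(100Q^4)^{-j}$. For some $1\le j\le2^d+1$, no value $\mu(z)$ lies in $[\eta_{j+1},\eta_j)$. Call $z$ \emph{heavy} if $\mu(z)\ge\eta_j$, and \emph{light} otherwise. Let $v$ be the contribution of the light assignments to $\theta_i=\E[w_i^*\tbz_i]$. By Cauchy--Schwarz,
\[
\|v\|_2\le\gamma\sqrt{2^dD\,\eta_{j+1}}\le\frac{\gamma\sqrt{\eta_j}}{10Q}\le\frac1Q .
\]
Since $\theta_i-v$ is in the span of the heavy vectors, so are $\theta_i$ and $v$. Write $v=\sum_{z\text{ heavy}}b(z)\tbz_i$ with $\|b\|_2\le\gamma\sqrt{\eta_j}/10$. Define $w'=w_i^*+b/\mu$ on heavy assignments and $w'=0$ elsewhere. Then $\E[w'\tbz_i]=\theta_i$ and $\E[(w')^2]\le(1.1\gamma)^2$.

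Let $\hat\mu$ be the pooled empirical law. By the Chernoff bound, $\hat\mu\ge0.9\mu$ on all heavy assignments, except with probability at most $2^de^{-R\eta_j/200}$. When this holds, the weights $w_r=(w'\mu/\hat\mu)(\bz^r_{\cN_i})$ have zero imbalance and mean square at most $1.35\gamma^2$. Otherwise we use $\Psi_i(0)\le CV$. Hence
\[
\E[\min\Psi_i]\le1.35\,\gamma^2/m+CV2^de^{-R\eta_j/200}.
\]
We have $\gamma\ge1$, because $\E[w_i^*z_i]=1$. The right side is therefore at most $2\gamma^2/m$ once $H(d,\beta)$ is large enough, and Lemma~\ref{lem:exchange} completes the proof. \hfill$\square$

\end{document}
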